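\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title{A Short Proof of the Limit Theorems for the Drift Estimator of the Complex Fractional Ornstein-Uhlenbeck Process with Hurst Parameter $H\in(\frac14,\frac34)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
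\maketitle

\begin{abstract}
We give a short proof that the least squares estimator of the drift of a complex fractional Ornstein-Uhlenbeck process is strongly consistent and asymptotically normal. The result is due to \cite{chw} for $H\in[\frac12,\frac34)$ and to \cite{aacz} for $H\in(\frac14,\frac12)$. Our argument covers the whole range at once and yields the explicit limiting covariance. It rests on a single estimate, proved by scaling, which compares the numerator of the estimation error with a double Brownian integral whose kernel is of convolution type. Consistency then follows from Kolmogorov's criterion, and normality from the central limit theorem for i.i.d.\ random vectors. No fourth moment theorem, contraction estimate or asymptotic expansion is needed.
\end{abstract}

\noindent\textbf{AMS classification:} 60G15; 60G22; 60F05; 62M09

\section{Introduction and main results}

The complex Ornstein-Uhlenbeck process goes back to the work of \cite{aks} on the Chandler wobble. Its fractional version solves
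\begin{equation}\label{sde}
\dif Z_t=-\gamma Z_t\,\dif t+\dif\zeta_t,\qquad Z_0=0.
\end{equation}
Here $\gamma=\lambda-\mi\omega$ with $\lambda>0$ and $\omega\in\R$, and $\zeta=(B^1+\mi B^2)/\sqrt2$ for two independent fractional Brownian motions (fBm) $B^1,B^2$ with Hurst parameter $H$. Following the treatment of the real case by \cite{hn}, \cite{chw} introduced the least squares estimator
\begin{equation}\label{lse}
\hat\gamma_T=-\frac{\int_0^T\bar Z_t\,\dif Z_t}{\int_0^T\abs{Z_t}^2\dif t}
=\gamma-\frac{X_T}{\int_0^T\abs{Z_t}^2\dif t},
\qquad X_T=\int_0^T\bar Z_t\,\dif\zeta_t .
\end{equation}
The last integral is a divergence integral. Since $Z_t=\int_0^te^{-\gamma(t-s)}\dif\zeta_s$, this means that $X_T$ is the complex double Wiener-It\^o integral
\begin{equation}\label{psi}
X_T=I_{1,1}(\psi_T),\qquad \psi_T(t,s)=e^{-\bar\gamma(t-s)}\1_{\{0\le s\le t\le T\}}.
\end{equation}
Almost sure statements refer to the continuous version of $X$, whose existence is proved below.

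The limit theory of $\hat\gamma_T$ was established by \cite{chw} for $H\in[\frac12,\frac34)$ and extended to $H\in(\frac14,\frac12)$ by \cite{aacz}. The purpose of this paper is to give a simpler proof of the combined result, Theorem 1.1 of the latter paper. We identify $\mathbb C$ with $\R^2$ and use principal branches of powers.

\begin{theorem}\label{main}
Let $H\in(\frac14,\frac34)$. As $T\to\infty$,
\begin{enumerate}
\item[(i)] $\hat\gamma_T\to\gamma$ almost surely;
\item[(ii)] $\sqrt T(\hat\gamma_T-\gamma)$ converges in law to $\mathcal N\big(0,\frac1{2d^2}\mathsf C\big)$, where $\mathsf C=\begin{bmatrix}\sigma^2+c&b\\ b&\sigma^2-c\end{bmatrix}$ and
\begin{gather*}
\sigma^2=\frac{\gamma^{2-4H}+\bar\gamma^{2-4H}}{2\lambda}\,\rho,\qquad
c+\mi b=\frac{4H-2}{\bar\gamma^{4H-1}}\,\rho,\qquad
d=\frac{\gamma^{1-2H}+\bar\gamma^{1-2H}}{2\lambda},\\
\rho=1+\frac{\Gamma(3-4H)\Gamma(4H-1)}{\Gamma(2H)\Gamma(2-2H)}.
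\end{gather*}
\end{enumerate}
\end{theorem}

\begin{remark}
The covariance is printed as $\mathsf C/d^2$ in \cite{aacz}. The missing factor $\frac12$ is a slip: it is present in the fourth moment theorem applied there (their Theorem 2.7) and in formula (1.4) of \cite{chw}. For a direct check, take $H=\frac12$. Both $\E\abs{X_T}^2/T$ and $\frac1T\int_0^T\abs{Z_t}^2\dif t$ then tend to $1/(2\lambda)$, so the trace of the limiting covariance is at most $2\lambda$. The trace of $\mathsf C/(2d^2)$ is $2\lambda$, while that of $\mathsf C/d^2$ is $4\lambda$.
\end{remark}

Both earlier proofs of (ii) verify the hypotheses of a complex fourth moment theorem \citep[see also][]{ccl23}. This requires the limits of $\E\abs{X_T}^2/T$ and $\E[X_T^2]/T$, and bounds on contractions of $\psi_T$. For (i), the increments of $X$ have to be estimated as well. These computations are done separately, and they differ on the two sides of $H=\frac12$. For $H<\frac12$, \cite{aacz} expand fourfold integrals whose terms of order $T^{4H}$ cancel, and they bound the contractions by the Fourier method of \cite{hnz}. More recently, \cite{ccl26} have used moments and contractions to find optimal rates of Gaussian approximation for $X_T/\sqrt T$. We do not pursue such rates, nor the $O(1)$ remainders in the variance expansions of \cite{aacz}; Theorem~\ref{main} involves neither.

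We replace all these computations by one comparison. Write $\hat f(x)=\int_\R e^{\mi xt}f(t)\dif t$ and set
\begin{equation}\label{wv}
\kappa=H\Gamma(2H),\qquad w(x)=\sqrt{2\kappa\sin(\pi H)}\,\abs x^{\frac12-H},\qquad v(x)=\frac{w(x)}{\bar\gamma-\mi x}.
\end{equation}
The function $v$ lies in $L^2(\R)$ for every $H\in(0,1)$. The function $\abs{wv}^2$ is of order $\abs x^{2-4H}$ at zero and $\abs x^{-4H}$ at infinity, so it is integrable exactly when $H\in(\frac14,\frac34)$. In this range we define $\alpha\in L^2(\R)$ and a process $M$ by
\begin{equation}\label{M}
\hat\alpha=wv,\qquad \ell_T(t,s)=\1_{[0,T]}(t)\,\alpha(t-s),\qquad M_T=J(\ell_T).
\end{equation}
Here $J$ is the double integral with respect to the complex white noise underlying $\zeta$; see Section~\ref{sec2}.

\begin{proposition}\label{key}
Let $H\in(\frac14,\frac34)$ and put $\theta=2H-\frac12\in(0,1)$. Then $\psi_T\in\FH^{\otimes2}$, where $\FH$ is the Hilbert space of the fBm, so that $X_T$ is well defined. Moreover,
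\begin{equation}\label{keyineq}
\E\abs{(X_T-M_T)-(X_S-M_S)}^2\le C\,(T-S)^{\theta}\qquad\text{for all }0\le S<T .
\end{equation}
\end{proposition}

Because $\theta>0$, this estimate controls the paths of $X$. Because $\theta<1$, it allows us to replace $X_T$ by $M_T$ in the central limit theorem. Restricting the kernel of $M_T$ to squares along the diagonal then leaves a sum of i.i.d.\ variables, whose covariance is given by Parseval's identity.

The idea of such a comparison comes from the theory of Toeplitz quadratic forms, where one passes to a simpler form in the underlying noise. See \cite{gs} and \cite{bgk} in discrete time, and \cite{gsah} and \citet[Lemma 3.2]{bgt} in continuous time. The continuous-time results just cited assume an integrable spectral density, which the fractional noise does not have, and we use none of these theorems. What is added here is the estimate \eqref{keyineq} and the observation that it carries both parts of Theorem~\ref{main}.

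Section~\ref{sec2} collects the standard facts that we use. Proposition~\ref{key} is proved in Section~\ref{sec3} and Theorem~\ref{main} in Section~\ref{sec4}. The Appendix derives the constants from a beta integral. The letter $C$ denotes finite constants that depend only on $H$ and $\gamma$, and $\norm{\cdot}$ is the $L^2$ norm for Lebesgue measure.

\section{The Hilbert space of fBm and complex double integrals}\label{sec2}

We take $\zeta$ to be defined on the whole line. Let $\FH$ be the complexified Hilbert space of the fBm, that is, the completion of the step functions for the inner product given by its covariance. The Wiener integrals $\zeta(f)$, $f\in\FH$, form a centered Gaussian family, linear in $f$, with
\[
\E[\zeta(f)\zeta(g)]=0,\qquad \E[\zeta(f)\overline{\zeta(g)}]=\langle f,g\rangle_\FH .
\]
We use the spectral description of $\FH$ \citep{pt}: the functions $f\in L^2(\R)$ with $w\hat f\in L^2(\R)$ form a dense subspace of $\FH$, on which
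\[
\norm f_\FH^2=\frac1{2\pi}\int_\R|\hat f(x)|^2w(x)^2\dif x .
\]
Hence $\widehat{Uf}=w\hat f$ defines a unitary map $U:\FH\to L^2(\R)$. It commutes with translations and, since $w$ is real and even, with complex conjugation. The family $W(f)=\zeta(U^{-1}f)$, $f\in L^2(\R)$, is a complex white noise, that is, the Wiener integral of a two-sided complex Brownian motion.

The double integral $I_{1,1}:\FH^{\otimes2}\to L^2(\Omega)$ of \cite{ito} is the linear isometry determined by
\[
I_{1,1}(f\otimes\bar g)=\zeta(f)\overline{\zeta(g)}-\langle f,g\rangle_\FH .
\]
Let $J:L^2(\R^2)\to L^2(\Omega)$ be the same map for $W$. The conjugate of $J(k)$ has kernel $\overline{k(s,t)}$, so
\begin{equation}\label{iso}
\E J(k)=0,\qquad \E\abs{J(k)}^2=\norm k^2,\qquad \E[J(k)^2]=\int_{\R^2}k(t,s)k(s,t)\,\dif t\,\dif s .
\end{equation}
Checking on elementary tensors gives $I_{1,1}=J\circ(U\otimes U)$. For functions of two variables we write
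\[
\hat k(x,y)=\int_{\R^2}e^{\mi xt-\mi ys}k(t,s)\,\dif t\,\dif s,
\]
so that $\|\hat k\|=2\pi\norm k$ and $U\otimes U$ is the Fourier multiplier $w(x)w(y)$. Thus a kernel $\psi\in L^2(\R^2)$ belongs to $\FH^{\otimes2}$ precisely when $w(x)w(y)\hat\psi(x,y)$ is square integrable, and then
\begin{equation}\label{transfer}
I_{1,1}(\psi)=J(k),\qquad\text{where}\quad \hat k(x,y)=w(x)w(y)\hat\psi(x,y).
\end{equation}

We also need two textbook inequalities.
\begin{itemize}
\item \emph{Hypercontractivity} \citep[Corollary 2.8.14]{np}. The real and imaginary parts of $J(k)$ belong to the second Wiener chaos. Hence for each $q\ge2$ there is a constant $c_q$ with $\norm{J(k)}_{L^q(\Omega)}\le c_q\norm{J(k)}_{L^2(\Omega)}$ for all $k$.
\item \emph{Kolmogorov's criterion} \citep[Theorem I.2.1 and its proof]{ry}. Suppose that $\eta_0=0$ and $\norm{\eta_t-\eta_s}_{L^q(\Omega)}\le K\abs{t-s}^\delta$ for $s,t\in[0,1]$, where $q\ge2$ and $q\delta>1$. Then $\eta$ has a continuous version, and $\|\sup_{t\le1}\abs{\eta_t}\|_{L^q(\Omega)}\le c_{q,\delta}K$.
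\end{itemize}

\section{The distance between two double Wiener-It\^o integrals}\label{sec3}

\begin{proof}[Proof of Proposition~\ref{key}]
Integrating first in $s$ in the definition of $\hat\psi_T$, we find
\begin{equation}\label{psihat}
K_T(x,y):=w(x)w(y)\hat\psi_T(x,y)=w(x)v(y)\int_0^T\big(e^{\mi(x-y)t}-e^{(\mi x-\bar\gamma)t}\big)\dif t .
\end{equation}
On the other hand,
\[
\hat\ell_T(x,y)=\hat\alpha(y)\int_0^Te^{\mi(x-y)t}\dif t=w(y)v(y)\int_0^Te^{\mi(x-y)t}\dif t .
\]
(The first equality is Fubini's theorem when $\alpha$ is integrable, and both of its sides are $L^2$-continuous in $\alpha$.) Therefore $(K_T-\hat\ell_T)-(K_S-\hat\ell_S)=\Delta_1-\Delta_2$, where
\[
\Delta_1=\big(w(x)-w(y)\big)v(y)\int_S^Te^{\mi(x-y)t}\dif t,\qquad
\Delta_2=w(x)v(y)\int_S^Te^{(\mi x-\bar\gamma)t}\dif t .
\]
Put $h=T-S$. It is enough to show that $\norm{\Delta_1}^2+\norm{\Delta_2}^2\le Ch^\theta$. Indeed, the case $S=0$ then gives $K_T\in L^2(\R^2)$, that is, $\psi_T\in\FH^{\otimes2}$, and \eqref{keyineq} follows from \eqref{iso} and \eqref{transfer}. For both terms we use
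\begin{equation}\label{minbound}
\Big|\int_S^Te^{zt}\dif t\Big|\le\min\Big(h,\frac2{\abs z}\Big),\qquad \RE z\le0 .
\end{equation}

\emph{The term $\Delta_1$.} Let $p=\frac12-H$, so that $\abs p<\frac14$ and $2p+\frac12=1-\theta$. The function $\abs y^{1-\theta}/\abs{\bar\gamma-\mi y}^2$ is bounded, which means that $\abs{v(y)}^2\le C\abs y^{-1/2}$. For $u\ne0$, the substitution $y=ur$ now gives
\begin{equation}\label{scaling}
\int_\R\big(w(y+u)-w(y)\big)^2\abs{v(y)}^2\dif y
\le C\abs u^{1-\theta}\int_\R\big(\abs{r+1}^p-\abs r^p\big)^2\abs r^{-1/2}\dif r .
\end{equation}
The last integral is finite: its integrand is $O(\abs r^{-1/2}+\abs r^{-\theta})$ near $0$, is $O(1+\abs{r+1}^{2p})$ near $-1$, and is $O(\abs r^{-2-\theta})$ at infinity. Setting $x=y+u$, using \eqref{minbound} and \eqref{scaling}, and then substituting $u=r/h$, we obtain
\[
\norm{\Delta_1}^2\le C\int_\R\abs u^{1-\theta}\min\Big(h,\frac2{\abs u}\Big)^2\dif u
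=Ch^\theta\int_\R\abs r^{1-\theta}\min\Big(1,\frac2{\abs r}\Big)^2\dif r .
\]
This integral is finite because $0<\theta<1$.

\emph{The term $\Delta_2$.} By \eqref{minbound} and the inequality $\min(h,a)^2\le h^\theta a^{2-\theta}$,
\[
\norm{\Delta_2}^2\le C\norm v^2h^\theta\int_\R\abs x^{1-2H}\abs{\bar\gamma-\mi x}^{\theta-2}\dif x .
\]
The integrand is locally integrable and is $O(\abs x^{-3/2})$ at infinity. This completes the proof.
\end{proof}

\begin{remark}
Formula \eqref{psihat} also explains the observation of \cite{aacz} that $\psi_T\notin\FH^{\otimes2}$ when $H\le\frac14$ and $T>0$. The contribution of the second exponential is bounded by $2\abs{v(x)v(y)}$, so it is square integrable. The contribution of the first is not, since $\int_\R w(y+u)^2\abs{v(y)}^2\dif y=\infty$ for every $u$.
\end{remark}

\section{The limit theorems for the estimator with Hurst parameter $H\in(\frac14,\frac34)$}\label{sec4}

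Throughout this section $H\in(\frac14,\frac34)$. We begin with the denominator in \eqref{lse}, for which we keep the ergodic argument of \cite{hn} and \cite{chw}.

\begin{lemma}\label{denominator}
We have $d>0$, and $\frac1T\int_0^T\abs{Z_t}^2\dif t\to\kappa d$ almost surely.
\end{lemma}

\begin{proof}
The function $g(s)=e^{\gamma s}\1_{\{s\le0\}}$ satisfies $w\hat g=\bar v\in L^2(\R)$, so $g\in\FH$. Set
\[
Y_t=\zeta\big(g(\cdot-t)\big)=W\big((Ug)(\cdot-t)\big).
\]
Then $Y_t=Z_t+e^{-\gamma t}Y_0$ for $t\ge0$. As a moving average of white noise, $Y$ is stationary and ergodic. Birkhoff's theorem and Lemma~\ref{constants} give
\[
\frac1T\int_0^T\abs{Y_t}^2\dif t\to\E\abs{Y_0}^2=\frac{\norm v^2}{2\pi}=\kappa d\qquad\text{a.s.},
\]
and in particular $d>0$. The norms of $Y$ and $Z$ in $L^2[0,T]$ differ by at most $\abs{Y_0}/\sqrt{2\lambda}$, so the same limit holds for $Z$.
\end{proof}

Next comes the strong law for the numerator. As in \cite{chw}, it combines hypercontractivity with a continuity criterion.

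\begin{proposition}\label{slln}
The process $X$ has a continuous version, and $X_T/T\to0$ almost surely.
\end{proposition}

\begin{proof}
By \eqref{iso}, $\E\abs{M_T-M_S}^2=\norm\alpha^2\abs{T-S}$. Together with \eqref{keyineq}, this gives
\[
\E\abs{X_{Nt}-X_{Ns}}^2\le CN\abs{t-s}^\theta,\qquad N\ge1,\quad s,t\in[0,1].
\]
Fix $q>2/\theta$. By hypercontractivity, Kolmogorov's criterion applies to $\eta_t=X_{Nt}$ with $\delta=\theta/2$ and $K=C\sqrt N$. So $X$ has a continuous version, and $\E\sup_{T\le N}\abs{X_T}^2\le CN$. It follows that the series
\[
\sum_{n\ge1}4^{-n}\sup_{T\le2^n}\abs{X_T}^2
\]
has finite expectation, so its terms tend to zero almost surely. For $2^{n-1}\le T\le2^n$, the quantity $\abs{X_T/T}^2$ is at most four times the $n$th term.
\end{proof}

The central limit theorem for the numerator follows by the classical device of independent blocks.

\begin{proposition}\label{clt}
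$X_T/\sqrt T$ converges in law to $\mathcal N\big(0,\frac{\kappa^2}2\mathsf C\big)$.
\end{proposition}

\begin{proof}
By \eqref{keyineq} with $S=0$, we have $\E\abs{X_T-M_T}^2\le CT^\theta=o(T)$. It is therefore enough to treat $M_T/\sqrt T$. Fix an integer $m\ge1$ and put
\[
\xi_j=J\big(\alpha(t-s)\1_{\{(j-1)m<s,\,t\le jm\}}\big),\qquad M_T^{(m)}=\sum_{1\le j\le T/m}\xi_j ,
\]
where the indicator restricts both $s$ and $t$ to the interval $((j-1)m,jm]$. Each $\xi_j$ is the same functional of the white noise on its own interval. Hence the $\xi_j$ are i.i.d.\ and centered, and \eqref{iso} gives
\begin{align*}
A_m&:=\frac{\E\abs{\xi_1}^2}m=\int_{-m}^m\Big(1-\frac{\abs u}m\Big)\abs{\alpha(u)}^2\dif u,\\
A_m'&:=\frac{\E[\xi_1^2]}m=\int_{-m}^m\Big(1-\frac{\abs u}m\Big)\alpha(u)\alpha(-u)\,\dif u .
\end{align*}
By the central limit theorem in $\R^2$, as $T\to\infty$ the variable $M_T^{(m)}/\sqrt T$ converges in law to a centered Gaussian vector $G_m$ with covariance matrix
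\[
\frac12\begin{bmatrix}A_m+\RE A_m'&\IM A_m'\\ \IM A_m'&A_m-\RE A_m'\end{bmatrix}.
\]
As $m\to\infty$, dominated convergence, Parseval's identity and Lemma~\ref{constants} yield
\begin{align*}
A_m&\to\norm\alpha^2=\frac1{2\pi}\int_\R\abs{\hat\alpha(x)}^2\dif x=\kappa^2\sigma^2,\\
A_m'&\to\int_\R\alpha(u)\alpha(-u)\,\dif u=\frac1{2\pi}\int_\R\hat\alpha(x)^2\dif x=\kappa^2(c+\mi b).
\end{align*}
Thus $G_m$ converges in law to $\mathcal N\big(0,\frac{\kappa^2}2\mathsf C\big)$.

Finally, the kernel of $M_T^{(m)}$ is the restriction of $\ell_T$ to a union of disjoint squares, so
\[
\E\big|M_T-M_T^{(m)}\big|^2=T\norm\alpha^2-\lfloor T/m\rfloor\,mA_m .
\]
For every bounded $1$-Lipschitz function $\varphi$ on $\R^2$ we conclude that
\[
\limsup_{T\to\infty}\big|\E\varphi(M_T/\sqrt T)-\E\varphi(G_m)\big|\le\big(\norm\alpha^2-A_m\big)^{1/2}.
\]
Letting $m\to\infty$ finishes the proof.
\end{proof}

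\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{lse},
\[
\hat\gamma_T-\gamma=-\frac{X_T/T}{\frac1T\int_0^T\abs{Z_t}^2\dif t}.
\]
Part (i) follows from Lemma~\ref{denominator} and Proposition~\ref{slln}. For part (ii), multiply by $\sqrt T$ and apply Lemma~\ref{denominator}, Proposition~\ref{clt} and Slutsky's theorem. The limit is centered Gaussian with covariance $(\kappa d)^{-2}\frac{\kappa^2}2\mathsf C=\frac1{2d^2}\mathsf C$.
\end{proof}

\section{Appendix}

\begin{lemma}\label{constants}
For $H\in(\frac14,\frac34)$ and $w,v$ as in \eqref{wv},
\[
\frac1{2\pi}\int_\R\abs v^2\dif x=\kappa d,\qquad
\frac1{2\pi}\int_\R\abs{wv}^2\dif x=\kappa^2\sigma^2,\qquad
\frac1{2\pi}\int_\R(wv)^2\dif x=\kappa^2(c+\mi b).
\]
\end{lemma}

\begin{proof}
For $-1<\beta<1$ and $\RE z>0$,
\[
\frac12\int_\R\abs x^\beta\Big(\frac1{z-\mi x}+\frac1{z+\mi x}\Big)\dif x
=\int_\R\frac{z\abs x^\beta}{z^2+x^2}\dif x=\frac{\pi z^\beta}{\cos(\pi\beta/2)} .
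\]
For $z>0$ this is Euler's integral $\int_0^\infty r^{(\beta-1)/2}(1+r)^{-1}\dif r=\pi/\cos(\pi\beta/2)$, after the substitution $\abs x=z\sqrt r$. It extends to $\RE z>0$ because both sides are holomorphic. Take the real part of this identity and, separately, its derivative in $z$. By the symmetry $x\mapsto-x$, at $z=\bar\gamma$ we get
\begin{equation}\label{beta}
\int_\R\frac{\abs x^\beta\,\dif x}{\abs{\bar\gamma-\mi x}^2}=\frac{\pi}{\cos(\pi\beta/2)}\cdot\frac{\gamma^\beta+\bar\gamma^\beta}{2\lambda},
\qquad
\int_\R\frac{\abs x^\beta\,\dif x}{(\bar\gamma-\mi x)^2}=-\frac{\pi\beta\,\bar\gamma^{\beta-1}}{\cos(\pi\beta/2)} .
\end{equation}
For $\beta=1-2H$ we have $\cos(\pi\beta/2)=\sin(\pi H)$, and the first claim follows. For $\beta=2-4H$ we have $\cos(\pi\beta/2)=-\cos(2\pi H)$, and \eqref{beta} gives the other two claims with
\[
-\frac{2\sin^2(\pi H)}{\cos(2\pi H)}=1-\frac1{\cos(2\pi H)}
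\]
in place of $\rho$. This number equals $\rho$. Indeed, with $r=1-2H$, the reflection formula $\Gamma(1+r)\Gamma(1-r)=\pi r/\sin(\pi r)$, read as $1$ at $r=0$, shows that
\[
\rho-1=\frac{\Gamma(1+2r)\Gamma(1-2r)}{\Gamma(1+r)\Gamma(1-r)}=\frac1{\cos(\pi r)}=-\frac1{\cos(2\pi H)} .\qedhere
\]
\end{proof}

\end{document}
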